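# Sharp Learnability of Rational and Positional Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai proved that rationalizable choice on $N$ alternatives can be learned from $O(N)$ random examples. We sharpen and extend this theorem. Every ordering consistent with $7N/\epsilon$ examples has expected error at most $\epsilon$, and the best learning rule needs $(1+o(1))N/\epsilon$ examples. Among rules that choose the alternative in a prescribed position of the menu, a linear number of examples suffices exactly when that position stays within a bounded distance of the top or the bottom. Choosing the $k$-th best has P-dimension of order $N\log(2k)$, and choosing the median has P-dimension of order $N\log N$. Rational choice is therefore easier to learn than median choice, and we show that it is also easier to test. This answers two questions of Kalai.

## 1 Introduction

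Our aim is to determine how many random observations it takes to learn choices that are governed by an unknown ordering.

Let $X$ be a set of $N\ge2$ alternatives. A *menu* is a nonempty subset of $X$, and a *choice function* selects one element from each menu. A learning rule receives $t$ examples $(A,g(A))$. The target $g$ belongs to a known class $F$, and the menus are drawn independently from an unknown distribution $\nu$. The rule returns a choice function $f$, whose *error* is $\nu\{A:f(A)\ne g(A)\}$. The rule is *consistent* if $f$ always belongs to $F$ and agrees with the examples.

Let $t_{\rm all}(F,\epsilon)$ be the least $t$ for which every consistent rule has expected error at most $\epsilon$, for all $g\in F$ and all $\nu$. This is the notion of learnability in Kalai (2003). Let $t_{\rm best}(F,\epsilon)$ be the least $t$ for which some rule, consistent or not and possibly randomized, has this guarantee. Thus $t_{\rm best}\le t_{\rm all}$. We write $\log$ for the logarithm to base 2.

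Let $\mathcal C$ be the class of *rationalizable* choice functions, which select the best element under some linear ordering. Kalai's main theorem says that $\mathcal C$ has P-dimension $N-1$, so that $t_{\rm all}(\mathcal C,\epsilon)=O(N)$ for fixed $\epsilon$. For small $\epsilon$, the general bounds of Blumer, Ehrenfeucht, Haussler and Warmuth (1989) give
$$t_{\rm all}(\mathcal C,\epsilon)=O\big((N/\epsilon)\log\min\{N,1/\epsilon\}\big).$$
We know of no better earlier bound. The logarithm cannot be removed using the dimension alone (Haussler, Littlestone and Warmuth (1994)). In Section 3 we remove it for $\mathcal C$, and we also find the leading constant of $t_{\rm best}$.

**Theorem 1.1.** *Let $0<\epsilon<1$.*

*(1) $t_{\rm all}(\mathcal C,\epsilon)\le\lceil 7(N-1)/\epsilon\rceil$.*

*(2) $t_{\rm best}(\mathcal C,\epsilon)\le (N-1)/\epsilon$. As $N\to\infty$ and $\epsilon\to0$, at any relative rates,*
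$$t_{\rm best}(\mathcal C,\epsilon)=(1+o(1))N/\epsilon .$$
*For fixed $\epsilon$ we have $\liminf_{N\to\infty}t_{\rm best}(\mathcal C,\epsilon)/N\ge 1/\epsilon-2$.*

The upper bound in (2) is a standard compression argument; compare Daniely and Shalev-Shwartz (2014). The new assertions are (1) and the lower bounds in (2). Li, Long and Srinivasan (2001) obtained a lower bound with leading constant one for classes built for that purpose.

In Section 4 we extend Kalai's theorem beyond maximization. A *positional rule* is a sequence $r=(r_s)$ of integers with $1\le r_s\le s$. Given an ordering, it selects the $r_s$-th best element from each menu of size $s$. Let $\mathcal C_r$ be the class obtained as the ordering varies. Define the *depths*
$$k_s=\min\{r_s,\ s+1-r_s\},\qquad k(n)=\max_{s\le n}k_s .$$
Rational choice is the case $r_s=1$. The $k$-th best rule is $r_s=\min\{k,s\}$, and the median rule is $r_s=\lceil s/2\rceil$.

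**Theorem 1.2.** *There are absolute constants $c,C>0$ such that every positional rule satisfies*
$$cN\log\big(2k(N/2)\big)\le \dim_P\mathcal C_r\le CN\log\big(2k(N)\big).$$
*For $0<\epsilon\le1/4$ the same two bounds hold for $\epsilon\, t_{\rm best}(\mathcal C_r,\epsilon)$, and*
$$t_{\rm all}(\mathcal C_r,\epsilon)\le C(N/\epsilon)\log\big(2k(N)/\epsilon\big).$$
*In particular, for fixed $r$ and $\epsilon\le1/4$, the class $\mathcal C_r$ is learnable from $O(N)$ examples if and only if $\sup_s k_s<\infty$.*

This improves Kalai's $O(N\log N)$ bound for second-best choice to $O(N)$. It also shows that the median needs order $N\log N$ examples. Kalai (2003, Section 5) asked whether rational choice is easier to learn than median choice, and whether it is easier to test. Theorem 1.2 settles the first question in the PAC model. In Section 5 we settle the second.

**Theorem 1.3.** *Rationalizability can be tested at distance $\epsilon$ from $\lceil7N/\epsilon\rceil$ examples. For large $N$ and $\epsilon\le1/24$, every test for $\mathcal C_r$ at distance $\epsilon$ needs at least $c(N/\epsilon)\log k(N/2)$ examples, where $c>0$ is absolute.*

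The closest work on positional rules is by Kleinberg, Mullainathan and Ugander (2017). They fix the menu size and study actively chosen or uniformly random menus. In the active model they show that every position can be learned from $O(N\log N)$ queries, as the maximum can. Salant (2007) carried Kalai's program over to majority decisions of committees. The general theorems of Hanneke (2016) and Pabbaraju (2026) express optimal sample sizes through combinatorial dimensions. They do not evaluate those dimensions for $\mathcal C_r$, and they do not apply to every consistent rule.

## 2 The P-dimension and count vectors

The *P-dimension* $\dim_PF$ is the largest $m$ for which there are menus $A_1,\dots,A_m$ and alternatives $a_1,\dots,a_m$ such that every subset of $\{1,\dots,m\}$ has the form $\{i:f(A_i)=a_i\}$ with $f\in F$. A *pattern* of $F$ on a list of menus is a sequence $(f(A_1),\dots,f(A_m))$ with $f\in F$.

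We count patterns by recording how often each alternative is selected. Write $\mathbf 1_B\in\mathbb Z^X$ for the indicator vector of $B$.

**Lemma 2.1.** *Fix menus $A_1,\dots,A_m$ and integers $0\le p_i\le|A_i|$. Given an ordering, let $B_i$ consist of the best $p_i$ elements of $A_i$. Then the vector $\sum_i\mathbf 1_{B_i}$ determines $B_1,\dots,B_m$.*

**Proof:** Let the utility function $u$ represent the ordering, and suppose that sets $B_i'$ from another ordering give the same vector. For each $i$ we have $\sum_{x\in B_i'}u(x)\le\sum_{x\in B_i}u(x)$, with equality only if $B_i'=B_i$. The two sides have the same sum over $i$, so equality holds for every $i$. □

This is the familiar fact that a vertex of a Minkowski sum decomposes uniquely. For pairs, it says that an acyclic orientation is determined by its out-degrees.

For $0<z<1$ we have
$$\sum_{v\in\mathbb Z^n}z^{\|v\|_1}=\Big(\frac{1+z}{1-z}\Big)^n.\tag{2.1}$$
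Taking $z=e^{-\lambda}$ with $\lambda>0$ gives
$$\big|\{v\in\mathbb Z^n:\|v\|_1\le R\}\big|\le e^{\lambda R}(1+2/\lambda)^n.\tag{2.2}$$

The next lemma is the classical double-sample argument, with each pattern weighted by its distance from the target. For general forms of this localization see Zhivotovskiy and Hanneke (2018).

**Lemma 2.2.** *Let $g$ be any choice function. For a pattern $a$, let $j(a)$ be the number of places where it disagrees with $g$. Suppose that on every list of $2t$ menus the patterns of $F$ satisfy*
$$\sum_a(3/4)^{j(a)}\le Z.$$
*Let $E$ be the event that some member of $F$ agrees with $g$ on $t$ random menus. On $E$, let $\xi$ be the largest error of such a member. Then*
$$\mathbb E\big[\mathbf 1_E\,(3/2)^{t\xi}\big]\le Z.$$
*If $g\in F$, then $\mathbb E\xi\le \ln Z/(t\ln(3/2))$.*

**Proof:** On $E$, choose an agreeing function with error $\xi$. Let $J$ be its number of mistakes on $t$ further random menus. Given the first sample, the expectation of $(3/2)^J$ is $(1+\xi/2)^t\ge(3/2)^{t\xi}$.

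On the other hand, $\mathbf 1_E(3/2)^J$ is at most the sum of $(3/2)^{j(a)}$ over the patterns on all $2t$ menus that have no disagreement in the first half. Exchange the $i$-th and $(t+i)$-th menus with probability $1/2$, independently for each $i$. This preserves the distribution of the list. A given pattern ends up with no disagreement in the first half with probability at most $2^{-j(a)}$. Hence the expectation is at most $Z$. The last assertion follows from Jensen's inequality. □

We also use the following result of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024).

**Theorem 2.3.** *Let a class of $\{0,1\}$-valued functions have VC dimension $d$ and contain the target. Apply any fixed consistent rule to three independent samples of size $n$. The majority of the three outputs has expected error $O(d/n)$, with an absolute implied constant.*

**Corollary 2.4.** *If $\dim_PF=d\ge1$, then $t_{\rm best}(F,\epsilon)=O(d/\epsilon)$.*

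**Proof:** Run a deterministic consistent rule on three samples. Predict the alternative named by at least two outputs, if there is one. A mistake requires at least two outputs to be wrong. For a fixed target $g$, the indicators of the sets $\{A:f(A)\ne g(A)\}$, $f\in F$, form a class of VC dimension at most $d$. Apply Theorem 2.3 to this class, with the zero function as target. □

## 3 Learnability of rationalizable choice

An ordering that makes few mistakes has nearly the same count vector as the target, however many menus there are. This is why no logarithm appears.

**Theorem 3.1.** *For $F=\mathcal C$, the hypothesis of Lemma 2.2 holds with $Z=15^{N-1}$, for every $g$ and $t$. Consequently, if $g\in\mathcal C$, then $\mathbb E\xi\le7(N-1)/t$, and with probability at least $1-\delta$ every consistent ordering has error at most*
$$\frac{7(N-1)+2.5\ln(1/\delta)}{t}.$$

**Proof:** For a pattern $a$, let $w(a)\in\mathbb Z^X$ count how often each alternative is chosen. Define $w(g)$ in the same way, and put $\Delta(a)=w(a)-w(g)$.

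By Lemma 2.1 the map $\Delta$ is injective. The coordinates of $\Delta(a)$ sum to zero, so the map stays injective when one coordinate is dropped. Each disagreement with $g$ moves one unit between two coordinates, so $\|\Delta(a)\|_1\le2j(a)$. Since $3/4\le(7/8)^2$, formula (2.1) gives
$$\sum_a(3/4)^{j(a)}\le\sum_a(7/8)^{\|\Delta(a)\|_1}\le15^{N-1}.$$
The remaining assertions follow from Lemma 2.2 and Markov's inequality, because $\ln15/\ln(3/2)<7$ and $1/\ln(3/2)<2.5$. □

This proves Theorem 1.1(1).

For the lower bound in part (2), we make almost every alternative pose its own threshold problem. A *threshold problem* on $\{1,\dots,L\}$ consists of a distribution $\mu$ and a point $\theta$. A point $z$ has label 1 if $z\le\theta$ and label 0 otherwise. A predictor sees $n$ independent labelled points from $\mu$ and guesses the label of one more.

The proof below uses Ramsey's theorem to make a predictor depend only on relative order. Alon, Livni, Malliaris and Moran (2019) used this device for thresholds.

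**Lemma 3.2.** *For every $0<\eta<1$ there is an $L$ with the following property. Let the sample size $n$ be random and independent of the problem, with a given finitely supported law of mean $\bar n$. Then there is a prior on threshold problems under which every predictor errs with probability at least $1/(\bar n+2)-\eta$.*

**Proof:** Put $n_0=\lceil1/\eta\rceil$ and $m=\lceil(n_0+2)^2/\eta\rceil$. Restrict $\mu$ to uniform distributions on $m$-element sets. There are finitely many problems and finitely many deterministic predictors. By the minimax theorem, it suffices to find a hard problem for each randomized predictor.

Fix such a predictor. For $n\le n_0$ and $S=\{z_1<\dots<z_{n+1}\}$, consider showing it the points of $S\setminus\{z_j\}$ in random order, labelled 1 below $z_j$ and 0 above. Let $\phi_j(S)$ be the probability that it then guesses 1 at $z_j$. Color $S$ by the vector $(\lfloor\phi_j(S)/\eta\rfloor)_j$.

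If $L$ is large in terms of $\eta$, repeated use of Ramsey's theorem gives an $m$-element set $H$ that is monochromatic for each $n\le n_0$. On subsets of $H$ of a given size, each $\phi_j$ then varies by at most $\eta$.

Let $\mu$ be uniform on $H$, and draw $\theta$ from $\mu$ too. Fix $n\le n_0$. With probability at least $1-\eta$, the $n+1$ points and $\theta$ are all distinct. Condition on this event. Let $S$ be the set of the $n+1$ points, let $j$ be the rank of the test point in $S$, and let $b$ be the number of points of $S$ below $\theta$. The pair $(j,b)$ is uniform on $\{1,\dots,n+1\}\times\{0,\dots,n+1\}$.

If $b=j$, the probability of error is $1-\phi_j(S)$. If $b=j-1$, it is $\phi_j(S)$. For each $j$, the two conditional error probabilities therefore add up to at least $1-\eta$. So the error at sample size $n$ is at least
$$\frac{(1-\eta)^2}{n+2}\ge\frac1{n+2}-\eta.$$
For $n>n_0$ the right side is negative, so it is a lower bound in that case too. Average over $n$ using Jensen's inequality, and fix a $\theta$ whose error is at least the average. □

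**Proof of Theorem 1.1(2):** For the upper bound, draw an arc from each observed choice to every other element of its menu. The resulting digraph is acyclic. The *height* of $x$ is the length of the longest directed path starting at $x$. From a new menu, predict an element of greatest height.

Consider $t+1$ examples. For each $x$ of positive height, mark one example that supplies the first arc of a longest path from $x$. At most $N-1$ examples are marked. Deleting an unmarked example changes no height, and in its menu the chosen element is strictly highest. So every unmarked example is predicted correctly from the other $t$. By symmetry, the expected error is at most $(N-1)/(t+1)$.

For the lower bound, fix $\eta$, take $L$ from Lemma 3.2, and let $N>L$ and $0<\rho\le1$. Use the prior that corresponds to the binomial law with parameters $t$ and $\rho/(N-L)$. Fix alternatives $\ell_1\succ\dots\succ\ell_L$. For each other alternative $x$, draw $(\mu_x,\theta_x)$ independently from the prior, and place $x$ so that $\ell_z\succ x$ exactly when $z\le\theta_x$.

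With probability $1-\rho$, the menu is a fixed singleton. Otherwise it is $\{x,\ell_z\}$, where $x$ is uniform among the $N-L$ other alternatives and $z$ is drawn from $\mu_x$.

The number of examples involving a given $x$ has the chosen binomial law. Given this number, the other examples are independent of the problem $(\mu_x,\theta_x)$ and its sample, so they act only as randomness for a predictor. Hence any rule with expected error at most $\epsilon$ satisfies
$$\epsilon\ge\rho\Big(\frac1{\rho t/(N-L)+2}-\eta\Big).$$

With $\rho=1$ this gives $t\ge(N-L)\big(1/(\epsilon+\eta)-2\big)$. Let $N\to\infty$ and then $\eta\to0$ to obtain the assertion for fixed $\epsilon$.

Next fix $0<\gamma<1/3$, and for $\epsilon\le\gamma$ take $\eta=\gamma^2$ and $\rho=\epsilon/\gamma$. We obtain $t\ge(1-3\gamma)(N-L)/\epsilon$, where $L$ depends only on $\gamma$. This proves the joint limit. □

## 4 Learnability of positional choice

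### 4.1 The upper bound

For a positional rule we use two count vectors.

**Proposition 4.1.** *Suppose $k(N)\le k$. For every $\lambda>0$, the class $\mathcal C_r$ has at most*
$$e^{2\lambda m}k^N(1+2/\lambda)^{2N}\tag{4.1}$$
*patterns on any list of $m$ menus. Consequently*
$$\dim_P\mathcal C_r\le N\log k+O\big(N\log\log(4k)\big).$$

**Proof:** Given an ordering, let $a_i$ be the choice from $A_i$, and let $B_i$ be the set of elements of $A_i$ that are better than $a_i$. Put
$$v=\sum_i\mathbf 1_{B_i},\qquad w=\sum_i\mathbf 1_{\{a_i\}}.$$
By Lemma 2.1, $v$ determines every $B_i$, and $v+w$ determines every $B_i\cup\{a_i\}$. So $(v,w)$ determines the pattern.

Let $v_0$ be the sum of $\mathbf 1_{A_i}$ over the indices with $r_{|A_i|}>k$. This vector does not depend on the ordering. For those indices $|A_i\setminus B_i|\le k$, and for the others $|B_i|<k$. Hence $\|v-v_0\|_1\le km$, while $\|w\|_1=m$. Apply (2.2) to $v-v_0$ with parameter $\lambda/k$, and to $w$ with parameter $\lambda$. This gives (4.1).

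If $m=\dim_P\mathcal C_r$, some list of $m$ menus has at least $2^m$ patterns. Therefore
$$(1-3\lambda)m\le N\log k+2N\log(1+2/\lambda).$$
Take $\lambda=1/(6\log(2k))$ and use $(1-3\lambda)^{-1}\le1+6\lambda$. We get
$$m\le N\big(\log k+1+4\log(1+12\log(2k))\big).\qquad\square$$

**Remark:** Kalai also considers shortlisting two candidates by one ordering and choosing between them by another. Apply Lemma 2.1 first to the shortlists and then to the final choices. This gives (4.1) with $k=2$, so that class also has P-dimension $O(N)$, in place of his $O(N\log N)$.

### 4.2 Independent switches

Let $Y$ have $K=2^h$ elements. A *switch* is a tuple $(T^0,T^1,j,b)$, where $T^0$ and $T^1$ are disjoint subsets of $Y$ of a common size $n$, and $1\le j<K$ and $0\le b<n$. A bijection $\pi:Y\to\{1,\dots,K\}$ puts the switch in *state* $\sigma\in\{0,1\}$ if exactly $b+1$ elements of $T^\sigma$ and exactly $b$ elements of $T^{1-\sigma}$ have $\pi$-value at most $j$.

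**Lemma 4.2.** *There are $hK/2$ switches such that every assignment of states to them is realized by some bijection.*

**Proof:** For $h=0$ there is nothing to prove. Otherwise split $Y$ into halves $Y^0,Y^1$ and apply induction to each. Replace every resulting switch $(T^0,T^1,j,b)$ by $(T^0,T^1,2j,b)$. Add the switches $(Y^0,Y^1,2i-1,i-1)$ for $1\le i\le K/2$. The total is $2(h-1)K/4+K/2=hK/2$.

Given the desired states, choose bijections on the two halves that realize the states of the old switches. For each $i$, one element of each half has value $i$. Give these two elements the new values $2i-1$ and $2i$, in either order. Both orders preserve the states of the old switches. The $i$-th new switch is in state $\sigma$ exactly when the element of $Y^\sigma$ receives $2i-1$. □

These bijections are the *binary nets* of discrepancy theory. Wei and Yi (2018) used their abundance to prove space lower bounds for range counting. We make each switch observable through a single choice. As in Kleinberg, Mullainathan and Ugander (2017), we pad menus with extreme alternatives.

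Fix a menu size $s\le N$, and put $p=r_s-1$ and $q=s-r_s$. When $M=\lfloor(N-s)/K\rfloor-2$ is positive, $X$ has room for the following disjoint sets:

- a set $P$ of $p$ alternatives and a set $Q$ of $q$ alternatives;
- *markers* $\ell_j,\ell_j'$ for $1\le j<K$;
- $M$ *blocks*, each a copy of $Y$ with the switches of Lemma 4.2.

A choice of one bijection for each block defines a *standard ordering*. It starts with $P$. Then, for $j=1,\dots,K$, it lists the block elements of value $j$, followed by $\ell_j$ and then $\ell_j'$ if $j<K$. It ends with $Q$ and any unused alternatives.

Call a list of menus *free* if two distinct alternatives can be designated in each menu so that every combination of designated alternatives is a pattern. The length of a free list is at most the P-dimension.

**Proposition 4.3.** *If $2\le K=2^h\le2(k_s-1)$, then $\mathcal C_r$ has a free list of at least $h(N-s-3K)/2$ menus.*

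**Proof:** We may assume $N-s>3K$. For each switch $(T^0,T^1,j,b)$ in each block, with $|T^1|=n$, form a menu from:

- the set $T^1$ and the markers $\ell_j,\ell_j'$;
- $p-b-1$ elements of $P$;
- $q-n+b$ elements of $Q$.

This is possible because $b<n\le K/2\le\min\{p,q\}$. The menu has $p+q+1=s$ elements.

Consider a standard ordering. In state 1, exactly $p$ elements of the menu are better than $\ell_j$, so $\ell_j$ is chosen. In state 0, exactly $p-1$ are better, so $\ell_j'$ is chosen. By Lemma 4.2 the list is free. Its length is $MhK/2$, and $MK\ge N-s-3K$. □

### 4.3 The number of examples

**Proof of Theorem 1.2:** Proposition 4.1 and Corollary 2.4 give the upper bounds on the dimension and on $t_{\rm best}$. For $t_{\rm all}$, use (4.1) with $k=k(N)$, $m=2t$ and $\lambda=N/t$ as the value of $Z$ in Lemma 2.2. This gives
$$\mathbb E\xi\le\frac{2.5N}{t}\big(4+\ln k+2\ln(1+2t/N)\big),$$
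which is at most $\epsilon$ for $t$ of the stated order.

For the lower bounds, let $k=k(N/2)=k_s$ with $s\le N/2$. Then $k-1\le N/4$. If $k\ge13$, choose a power of two $K$ with $(k-1)/6<K\le(k-1)/3$. Then $N-s-3K\ge N/4$, and Proposition 4.3 gives a free list of length at least $(N/8)\log((k-1)/6)$. If $k<13$, use the $N-1$ pairs containing a fixed alternative, which form a free list for every positional rule. In both cases we have a free list of length $d=\Omega(N\log(2k))$.

The passage to sample size is standard. Give each menu in the list probability $4\epsilon/d$, and put the remaining mass on a singleton. Choose the designated outcomes by independent fair coins. On a menu of the list that it has not seen, any rule errs with probability at least $1/2$. Its expected error is therefore at least
$$2\epsilon(1-4\epsilon/d)^t\ge2\epsilon(1-4\epsilon t/d).$$
This is at most $\epsilon$ only if $t\ge d/(8\epsilon)$. □

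Some distinction between $k(N/2)$ and $k(N)$ is needed. Changing $r_N$ can make $k(N)$ large, although it affects only one menu. For the two main examples our bounds are asymptotically within a factor of two.

**Corollary 4.4.** *For $2\le k\le N/8$, the $k$-th best rule satisfies*
$$\tfrac12(N-8k)\log k\le\dim_P\mathcal C_r\le N\log k+O\big(N\log\log(4k)\big).$$
*The median rule satisfies*
$$\big(\tfrac12-o(1)\big)N\log N\le\dim_P\mathcal C_r\le N\log N,$$
*and for $\epsilon\le1/4$ both $t_{\rm best}$ and $t_{\rm all}$ are $\Theta\big((N/\epsilon)\log N\big)$ for this rule.*

**Proof:** Apply Proposition 4.3 with $s=2k-1$ and a power of two $K\in[k,2k-2]$. On menus of this size the median is the $k$-th best, so the same lower bound holds for the median with $k=\lfloor N/\log N\rfloor$. The first upper bound is Proposition 4.1. The upper bounds for the median follow from $|\mathcal C_r|\le N!$ and Lemma 2.2. □

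## 5 Testability of rational and positional choice

Now let $g$ be an arbitrary choice function. Its *distance* from $F$ is the least error of a member of $F$. A *test at distance $\epsilon$* sees $t$ random examples. For every $\nu$, it must accept with probability at least $2/3$ if $g\in F$, and reject with probability at least $2/3$ if the distance is at least $\epsilon$.

A large P-dimension does not by itself make testing hard. We use the familiar fact that a random system of parity equations on a graph of large girth is far from satisfiable, while a sparse sample of it looks satisfiable. The switches let us express such a system through choices.

**Proof of Theorem 1.3:** To test rationalizability, accept when some ordering agrees with all the examples. By Theorem 3.1 and Lemma 2.2, a function at distance at least $\epsilon$ is accepted with probability at most $15^{N-1}(2/3)^{\epsilon t}$. This is less than $1/3$ when $t\ge7N/\epsilon$.

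For the lower bound we may assume $k=k(N/2)=k_s\ge2$, with $s\le N/2$. Let $K=2^h$ be the largest power of two not exceeding $\min\{k,\sqrt N\}$. Then $h=\Omega(\log k)$. Use the sets of Section 4.2. Each block has $W=hK/2$ switches. Set one block aside and call it block 0. For large $N$, at least $N/(3K)\ge\sqrt N/3$ blocks remain.

By a theorem of Erdős and Sachs (1963), for every $\gamma\ge3$ there is a 16-regular graph of girth at least $\gamma$ with at most $16^\gamma$ vertices. Taking disjoint copies, we get a 16-regular graph $\Gamma$ on $m\ge N/(6K)$ of the remaining blocks, with girth at least $\gamma\ge\frac18\log N-2$. Orient its $8m$ edges arbitrarily. Note that $hN/12\le Wm\le N\log N$.

*The menus.* Fix a switch $\omega=(T^0,T^1,j,b)$ with $|T^0|=n$, and write $T_u^\alpha$ for the copy of $T^\alpha$ in block $u$. Fix a set $D$ consisting of $p-2b-1$ elements of $P$ and $q-2n+2b+1$ elements of $Q$. This is possible because $2n-1\le K-1\le\min\{p,q\}$. For $(u,\alpha)\ne(v,\beta)$, define the menu
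$$A(u,\alpha;v,\beta)=T_u^\alpha\cup T_v^\beta\cup D\cup\{\ell_j\},$$
which has size $s$. Given a bit $\beta_{\omega,uv}$ for each edge, we use three kinds of menus.

- The *edge menus* are $A(u,0;v,\beta_{\omega,uv})$, for the edges $uv$ of $\Gamma$.
- The *vertex menus* are $A(u,0;u,1)$, for the vertices $u$ of $\Gamma$.
- The five *control menus* are
$$A(0,0;0,1),\quad T_0^0\cup D'\cup\{\ell_j,x'\},\quad T_0^1\cup D'\cup\{\ell_j,x\},\quad\{x,\ell_j\},\quad\{x',\ell_j\}.$$
Here $x\in P$ and $x'\in Q$ are fixed, and $D'$ consists of $p-b-1$ elements of $P\setminus\{x\}$ and $q-n+b$ elements of $Q\setminus\{x'\}$. The first three control menus have size $s\ge3$.

On each of these menus of size $s$, let $g$ choose its unique marker. On the pairs, let $g$ choose as the rule $r$ does under a standard ordering. Thus $g$ can be fixed independently of the bits.

With probability $1-24\epsilon$, the distribution $\nu$ gives a fixed singleton. Otherwise it picks a uniform switch $\omega$, then one of the three kinds uniformly, and then a uniform menu of that kind. We compare two ways of choosing the bits.

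*Planted bits.* Put every switch of block 0 in state 0, and choose all other states $\sigma_{\omega,u}$ independently and uniformly. Set
$$\beta_{\omega,uv}\equiv\sigma_{\omega,u}+\sigma_{\omega,v}+1\pmod 2.$$
Take a standard ordering with these states. In each edge or vertex menu, the two block sets together have $2b+1$ elements above $\ell_j$. So $\ell_j$ has exactly $p$ better elements in the menu. The same holds for the three large control menus. Hence $g$ coincides with a member of $\mathcal C_r$ on the support of $\nu$.

*Independent uniform bits.* For a fixed $\omega$ and a fixed vector $\tau\in\{0,1\}^m$, consider the equations
$$\beta_{\omega,uv}\equiv\tau_u+\tau_v+1\pmod2 .\tag{5.1}$$
By Hoeffding's inequality, the probability that fewer than a quarter of them fail is at most $e^{-m}$. So, except with probability $W(2/e)^m=o(1)$, at least a quarter fail for every $\omega$ and every $\tau$. We claim that $g$ is then at distance at least $\epsilon$ from $\mathcal C_r$.

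Fix any ordering and any $\omega$. Let $y_u^\alpha$ be the number of elements of $T_u^\alpha$ above $\ell_j$. The ordering agrees with $g$ on $A(u,\alpha;v,\beta)$ exactly when $y_u^\alpha+y_v^\beta=z$, where $z$ is $p$ minus the number of elements of $D$ above $\ell_j$.

If some control menu is wrong, the error given $\omega$ is at least $1/15$. Otherwise the last two control menus give $x\succ\ell_j\succ x'$. The second and third then give $y_0^0=y_0^1+1$, and the first shows that $z$ is odd.

Put $\tau_u=y_u^0\bmod2$. If the edge menu of $uv$ and the vertex menu of $v$ are both right, then (5.1) holds for $uv$. Let $f_e$ and $f_v$ be the fractions of wrong edge menus and wrong vertex menus. Since $\Gamma$ is regular, $f_e+2f_v\ge1/4$. The error given $\omega$ is therefore at least $(f_e+f_v)/3\ge1/24$. This proves the claim.

*Comparing the samples.* The switches, kinds and edges drawn are independent of the bits. If, for each $\omega$, the sampled edges form a forest, then the observed planted bits are independent and uniform. In that event the two samples have the same distribution.

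A given pair of a switch and an edge is drawn with probability $\epsilon/(Wm)$ in each example. Any $l$ distinct such pairs all appear with probability at most $(\epsilon t/(Wm))^l$. The graph has at most $m16^l$ cycles of length $l$. If $t\le2^{-20}Wm/\epsilon$, the probability of seeing a cycle for some $\omega$ is thus at most
$$Wm\sum_{l\ge\gamma}2^{-16l}=O(N^{-1}\log N).$$
The acceptance probabilities in the two cases then differ by $o(1)$, whereas a test requires a difference of at least $1/3-o(1)$. Hence $t>2^{-20}Wm/\epsilon=\Omega\big((N/\epsilon)\log k\big)$. □

## 6 Conclusion

Rational choice can be learned from about $N/\epsilon$ examples, and fitting an arbitrary ordering to the data costs only a constant factor more. Moving the chosen position to depth $k$ multiplies the optimal sample size by a factor of order $\log(2k)$. For the median this factor is of order $\log N$, and it appears in testing as well as in learning.

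Three gaps remain. The asymptotic constant for the worst consistent ordering lies between 1 and 7. The coefficient of $N\log N$ in the P-dimension of the median lies between $1/2$ and 1. Finally, for fixed $k\ge2$, we do not know whether every consistent rule learns the $k$-th best from $O(N/\epsilon)$ examples, without the factor $\log(1/\epsilon)$.
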